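\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\B}{\mathsf B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\kmix}{k\text{-}\mathrm{mix}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\tp}{\operatorname{top}}

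\title{Mixtures of Gaussians are List Replicable\\ with Optimal List Size $k\binom{d+2}{2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how stable a density estimator for mixtures of $k$ unrestricted Gaussians in $\R^d$ can be. A learner is $L$-list replicable if, for every target, its output falls with high probability in a fixed set of $L$ accurate distributions. For total variation error $\alpha<1/k$, the least possible $L$ is exactly $N=k\binom{d+2}{2}$, the number of parameters plus one. For $d\ge2$ and every $\alpha\in(0,1)$ that is not a multiple of $1/k$, it is exactly $N-\lfloor\alpha k\rfloor$. For each fixed $\eta>0$, list size $(1+\eta)N$ is attained with $\mathrm{poly}(k,d,1/\alpha)$ samples. The stable lists previously used to learn this class privately have size $\exp(\tilde O(kd^2))$.

Gaussian mixtures have no locally small cover. We show that they still have a locally small \emph{rounding}, through a reduction that applies to the mixtures of any class satisfying a packing condition.
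\end{abstract}

\section{Introduction}

Gaussian mixture models (GMMs) with $k$ components in $\R^d$ can be learned to total variation (TV) error $\alpha$ from $\tilde O(kd^2/\alpha^2)$ samples \cite{ABH20}. Afzali, Ashtiani and Liaw \cite{AAL24} proved that polynomially many samples also suffice under approximate differential privacy (DP), with no bounds on the parameters and no separation assumption.

The difficulty they had to overcome is one of stability. Single Gaussians have a \emph{locally small cover}: a net with boundedly many points in each small TV ball \cite{BKSW21,AAK21,AAL24}. Rounding an accurate estimate to this net leaves only boundedly many possible outputs. Mixtures have no such cover \cite{AAL21}, since a light component can be placed anywhere. Working with parameters instead is expensive, as estimating them takes exponentially many samples in $k$ \cite{MV10}. The solution in \cite{AAL24}, and in its agnostic sequel \cite{AAL25}, is to produce lists of $\exp(\tilde O(kd^2))$ candidates such that lists computed from independent samples have a common member.

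This leaves open how unstable the problem really is. Suppose we run a density estimator repeatedly on fresh samples from one GMM. How few different answers can it give? The minimum is the \emph{list replicability number} \cite{CMY23,DPVV23}. Its reciprocal governs \emph{global stability} \cite{BLM20}, the probability with which a learner can return one fixed answer. For the biases of $n$ coins at small error, the number is $n+1$ \cite{DPVV23}. GMMs are unbounded, are singular where components merge or vanish, and have infinite local packing numbers. It is therefore not clear that any list size works for all accuracies.

In this paper we compute the list replicability number of GMMs, including its dependence on the accuracy, and show that polynomially many samples come within a factor $1+\eta$ of its value at small error. Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:tech} outlines the proofs.

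\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\Delta_k$ is the set of probability vectors in $\R^k$. For a class $\cF$ of densities, $\kmix(\cF)$ is the set of densities $\sum_{i\le k}w_ig_i$ with $w\in\Delta_k$ and $g_i\in\cF$. Let $\cG$ be the class of all nondegenerate Gaussians on $\R^d$. For this class we write
\[
p=\frac{d(d+3)}2,\qquad N=k(p+1)=k\binom{d+2}2 .
\]

For nonnegative integrable $f,g$, let $\B(f,g)=\int\sqrt{fg}$ be their \emph{affinity} and $H(f,g)=\|\sqrt f-\sqrt g\|_2$ their Hellinger distance. Thus $H^2(f,g)=\|f\|_1+\|g\|_1-2\B(f,g)$, and $H^2/2\le\dtv\le H$ for densities. Cauchy--Schwarz and the subadditivity of the square root give
\begin{equation}\label{eq:aff}
\sum_i\B(f_i,g_i)\le\B\Big(\sum_if_i,\sum_ig_i\Big)\le\sum_{i,i'}\B(f_i,g_{i'}).
\end{equation}
Suppose $a_i,b_i\in[0,1]$ and densities $g_i,g_i'$ satisfy $|a_i-b_i|\le\xi$ and $H(g_i,g_i')\le\xi$ for $i\le j$. The first inequality in \eqref{eq:aff} gives
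\begin{equation}\label{eq:lip}
H^2\Big(\sum_ia_i^2g_i,\sum_ib_i^2g_i'\Big)\le\sum_iH^2(a_i^2g_i,b_i^2g_i')\le4j\xi^2 .
\end{equation}
A set of densities is \emph{$\xi$-separated} if its pairwise Hellinger distances exceed $\xi$.

\subsection{List replicability and roundings}

\begin{definition}[List replicability and global stability]
Let $\cM$ be a class of distributions. Consider a possibly randomized algorithm that receives a fixed number of i.i.d.\ samples from $f\in\cM$ and outputs a distribution.
\begin{itemize}
\item It is \emph{$(L,\alpha,\beta)$-list replicable} if for every $f\in\cM$ there are at most $L$ distributions, all within TV distance $\alpha$ of $f$, such that the output is one of them with probability at least $1-\beta$.
\item It is \emph{$(\rho,\alpha)$-globally stable} if for every $f\in\cM$ some distribution within TV distance $\alpha$ of $f$ is output with probability at least $\rho$.
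\end{itemize}
We write $\LR_\alpha(\cM)$ for the least $L$ such that an $(L,\alpha,\beta)$-list replicable learner exists for every $\beta>0$.
\end{definition}

An $(L,\alpha,\beta)$-list replicable learner is $((1-\beta)/L,\alpha)$-globally stable.

\begin{definition}[Locally small rounding]
A map $R:\cM\to\cM$ is an \emph{$\alpha$-rounding} if $\dtv(f,R(f))\le\alpha$ for all $f$. It is \emph{$(L,r)$-locally small} if it takes at most $L$ values on every TV ball of radius $r$ in $\cM$.
\end{definition}

This is the TV analogue of a secluded partition \cite{VDP22}. A locally small cover gives a locally small rounding, but a rounding may use infinitely many centers in one small ball.

\begin{lemma}\label{lem:learn}
If $\kmix(\cG)$ has an $(L,r)$-locally small $\alpha$-rounding $R$, then it has an $(L,\alpha+r,\beta)$-list replicable learner that uses $\tilde O(kd^2/r^2)\log(2/\beta)$ samples.
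\end{lemma}
\begin{proof}
By \cite{ABH20}, this many samples give an estimate $\hat f$ with $\dtv(\hat f,f)\le r$ with probability at least $1-\beta$. At the cost of a constant factor, we may assume that $\hat f$ lies in a fixed countable dense subset of $\kmix(\cG)$. So $R$ need not be measurable. Output $R(\hat f)$.
\end{proof}

\subsection{Growth of a class}

Our reduction assumes a quantitative form of the locally small cover property, for the components only.

\begin{definition}[Growth]
Let $K\ge2$ and $q\ge1$, and let $p\geq 1$ be an integer. A class $\cF$ of densities has \emph{$(K,p,q)$-growth} if, for all $g\in\cF$, $\xi\in(0,1]$ and $u\ge0$, every $\xi$-separated subset of $\{g'\in\cF:\B(g,g')\ge e^{-u}\}$ has at most $K\xi^{-p}e^{qu}$ elements.
\end{definition}

\section{Main Results}\label{sec:results}

Our first theorem gives the optimal list size. The upper bounds use learners that output $k$-mixtures. The lower bounds allow arbitrary outputs and any number of samples.

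\begin{theorem}[Exact list size]\label{thm:exact}
Let $k,d\ge1$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item $N-\lfloor\alpha k\rfloor\le\LR_\alpha(\kmix(\cG))\le N$. In particular, $\LR_\alpha(\kmix(\cG))=N$ for $\alpha<1/k$.
\item If $d\ge2$ and $\alpha k\notin\Z$, then $\LR_\alpha(\kmix(\cG))=N-\lfloor\alpha k\rfloor$.
\item Every $(\rho,\alpha)$-globally stable learner for $\kmix(\cG)$ has $\rho\le1/(N-\lfloor\alpha k\rfloor)$.
\end{enumerate}
\end{theorem}

For $\alpha<1/k$, the supremum of the achievable global stability is therefore $2/(k(d+1)(d+2))$. The formula in (ii) can also be written as $kp+\lceil(1-\alpha)k\rceil$. Each mean and covariance parameter costs one list element even at error $0.99$. Only the weights can be traded for accuracy.

The second theorem bounds the number of samples.

\begin{theorem}[Sample complexity]\label{thm:samples}
Let $\alpha,\beta\in(0,1)$, let $L\ge N$, and put $s=L-N+1$. Then $\kmix(\cG)$ has an $(L,\alpha,\beta)$-list replicable learner that uses
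\[
(L/\alpha)^{O(L/s)\cdot2^{O(kd/s)}}\log(2/\beta)
\]
samples. In particular, for each fixed $\eta\in(0,1]$, list size $\lfloor(1+\eta)N\rfloor$ is attained with $\mathrm{poly}(k,d,1/\alpha)\log(2/\beta)$ samples.
\end{theorem}

Thus polynomially many samples give global stability within any fixed factor greater than one of $1/N$. To our knowledge, the best earlier guarantee is $\exp(-\tilde O(kd^2))$, obtained by returning a random member of the list of \cite{AAL25}. Theorem~\ref{thm:samples} follows from a general reduction, which assumes nothing about identifiability.

\begin{theorem}[Reduction]\label{thm:reduction}
Let $\cF$ have $(K,p,q)$-growth, let $\alpha\in(0,1)$, and let $s\ge1$ be an integer. Put $L=k(p+1)-1+s$ and $E=\log K+(p+q)\log(2k/\alpha)$. Then $\kmix(\cF)$ has an $(L,r)$-locally small $\alpha$-rounding with
\[
\log(1/r)=O\Big(2^{24qk/s}\cdot\frac Ls\cdot\Big(\frac Ep+\log(LE)\Big)\Big).
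\]
\end{theorem}

A rounding stabilizes any density estimator deterministically. This gives a private learner whose aggregation step needs very little randomness. Recall that an algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(D)\in Y]\le e^\eps\Pr[M(D')\in Y]+\delta$ for all events $Y$ and all datasets $D,D'$ that differ in one entry.

\begin{corollary}[Private aggregation]\label{cor:dp}
For $\alpha,\beta,\eps,\delta\in(0,1)$, there is an $(\eps,\delta)$-DP learner for $\kmix(\cG)$ with error $\alpha$ and failure probability $\beta$ of the following form. It runs a non-private estimator as a black box on $O(\eps^{-1}\log(N/\beta\eps\delta))$ disjoint blocks of $\mathrm{poly}(k,d,1/\alpha,\log(2/\beta\eps\delta))$ samples. It then aggregates the results using $O(\log(N/\beta\eps\delta))$ random bits.
\end{corollary}

\begin{remark}
We do not know whether list size exactly $N$ is possible with a number of samples polynomial in $k$ and $d$. Our proof of Theorem~\ref{thm:exact}(ii) gives no explicit sample bound. For $d\ge2$ and $\alpha=j/k$, it leaves two possible values, $N-j$ and $N-j+1$. For $d=1$ and $\alpha\ge1/k$, we prove only the bounds in (i). The constants are not optimized, and we make no claim of computational efficiency.
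\end{remark}

\section{Technical Challenges and Contributions}\label{sec:tech}

{\bf Many partitions, few boundaries.} To get list size $L$, it suffices to find $L$ partitions into small cells such that every mixture is far from the cell boundaries in at least one of them. This device is classical in dimension theory \cite{Ost65}. In spaces of bounded growth, one can draw the partitions at random and apply the Lov\'asz local lemma \cite{BY23,YZ24}. For GMMs, every cell has infinitely many possible neighbours, so that argument does not apply directly.

{\bf Pricing the components.} We attach the randomness to components. Each weighted component in a net receives a random price. A mixture is rounded to the set of components that minimizes approximation error plus total price. This rule depends only on the density, and near ties are rare by an isolation argument. It also nearly splits over groups of components that barely overlap. Hence the local lemma is needed only for \emph{connected} groups, and these have summable dependencies.

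{\bf Getting the exact count.} A group of $j$ components takes about $j(p+1)u$ nats to describe at precision $e^{-u}$. So it is nearly tied in at most about $j(p+1)$ partitions. Weak overlaps within a group lengthen its description, but a pigeonhole argument finds a precision at which their cost is small. A normalization that is determined by a single group saves the last dimension.

{\bf The lower bound.} We let an adversary respond to the learner's average output. If the output leaves even one coordinate of one component free, the adversary moves that component out of reach and favours it in the weights. Otherwise it favours the components on which the learner put the least mass. At a fixed point, the learner must satisfy $kp$ equations to block the moves, and $k-\lfloor\alpha k\rfloor-1$ more to balance the masses.

{\bf Trading weights for accuracy.} To save $j$ list elements, we raise the smallest weights to a common level, which costs error just above $j/k$. The obstacle is a component whose weight tends to zero. It must disappear from the output, and fading it out brings back the dimension that we saved. We show that it can disappear at no cost in dimension. The reason is that the space of Gaussians is non-amenable: a map that moves every point a bounded distance can double volumes.

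\section{Rounding with Random Prices}\label{sec:prices}

In this section and the next, $\cF$ has $(K,p,q)$-growth. For $\xi\in(0,1]$, fix a maximal $\xi$-separated set $\cC_\xi\subseteq\cF$; it is a $\xi$-cover in Hellinger distance. Let $I_\xi=\xi\Z\cap[0,1]$, so $|I_\xi|\le2/\xi$. Set
\[
\lambda=\frac{\alpha^2}{48k},\qquad\xi_0=\frac{\sqrt\lambda}2,\qquad\tau=\frac\lambda{4k},\qquad\cC=\cC_{\xi_0},\qquad V=K\xi_0^{-p}\tau^{-q}.
\]
A \emph{short sum} is an expression $f=\sum_{i\le j}a_i^2g_i$ with $1\le j\le k$, $a_i\in[0,1]$ and $g_i\in\cF$. It \emph{touches} $g\in\cC$ if $\B(g_i,g)\ge\tau$ for some $i$. It touches at least one and at most $jV$ elements of $\cC$.

An \emph{item} is a triple $(b,g,i)\in I_{\xi_0}\times\cC\times[k]$; the last entry only allows repetitions. The item is \emph{relevant} to $f$ if $f$ touches $g$. A short sum has at most $n_0=2k^2V/\xi_0$ relevant items.

\begin{definition}[Prices and winners]
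A \emph{pricing} $c$ gives each item a price in $[\lambda,2\lambda]$. For a finite set $S$ of items, let $h_S=\sum_{(b,g,i)\in S}b^2g$ and define its cost by
\[
J(S;f)=H^2(f,h_S)+\sum_{x\in S}c(x).
\]
The pricing \emph{$\rho$-decides} $f$, with \emph{winner} $S$, if $J(S';f)\ge J(S;f)+\rho$ for all $S'\ne S$.
\end{definition}

Costs and winners depend only on the function $f$, and not on how it is written as a sum.

\begin{lemma}\label{lem:basic}
Let $f$ be a short sum with $j$ terms, and let $0<\rho\le\lambda/2$. For every pricing:
\begin{enumerate}[label=(\roman*)]
\item Deleting an irrelevant item lowers the cost by at least $\lambda/2$. Hence only sets of relevant items matter for whether $f$ is $\rho$-decided.
\item The minimum cost is at most $3j\lambda$. Hence a minimizer has at most $3k$ items.
\item If $f$ is $\rho$-decided and $H(f,f')\le\rho/10$, then $f'$ is $(\rho/2)$-decided with the same winner.
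\end{enumerate}
\end{lemma}
\begin{proof}
(i) The deletion saves a price of at least $\lambda$ and does not increase $\|h_S\|_1$. By \eqref{eq:aff}, it lowers $2\B(f,h_S)$ by at most $2k\tau=\lambda/2$.

(ii) Round each $a_i$ to $I_{\xi_0}$ and each $g_i$ to $\cC$. By \eqref{eq:lip}, the cost is at most $4j\xi_0^2+2j\lambda=3j\lambda$.

(iii) Let $S$ be the winner, let $S'\neq S$, and put $\Delta=J(S';f)-J(S;f)\ge\rho$. Since $J(S;f)\le1$, we have $H(h_S,h_{S'})\le1+\sqrt{1+\Delta}\le2+\Delta/2$. Replacing $f$ by $f'$ changes $\Delta$ in absolute value by
\[
2\big|\big\langle\sqrt{f'}-\sqrt f,\sqrt{h_{S'}}-\sqrt{h_S}\big\rangle\big|\le\frac\rho5\Big(2+\frac\Delta2\Big)\le\frac\Delta2.\qedhere
\]
\end{proof}

Let $\Lambda=\log(1+n_0)\geq 1$. A \emph{random pricing} draws the prices independently, with distribution function $F(t)=(e^{\Lambda(t-\lambda)/\lambda}-1)/n_0$ on $[\lambda,2\lambda]$. The next lemma adapts the isolation lemma \cite{MVV87}. As in \cite{KV05}, exponential noise makes the loss logarithmic in the number of items.

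\begin{lemma}\label{lem:isolation}
Let $f$ be a short sum and $0<\rho\le\lambda/2$. A random pricing fails to $\rho$-decide $f$ with probability at most $16k\Lambda\rho/\lambda$.
\end{lemma}
\begin{proof}
We may assume $2\Lambda\rho/\lambda\le1$, and we consider only relevant items. For an item $x$, the least cost of a set containing $x$, minus the least cost of a set omitting $x$, equals $c(x)-\theta_x$. Here $\theta_x$ depends only on the other prices. If $f$ is not $\rho$-decided, then some set other than a given minimizer costs less than the minimum plus $\rho$. Any item $x$ on which these two sets differ has $|c(x)-\theta_x|<\rho$.

The function $\log(F+1/n_0)$ is $(\Lambda/\lambda)$-Lipschitz on $\R$. Therefore
\[
F(\theta_x+\rho)-F(\theta_x-\rho)\le(e^{2\Lambda\rho/\lambda}-1)\Big(F(\theta_x)+\frac1{n_0}\Big)\le\frac{4\Lambda\rho}\lambda\Big(F(\theta_x)+\frac1{n_0}\Big).
\]
If $c(x)<\theta_x$, then every minimizer contains $x$. So $\sum_x\mathbb E F(\theta_x)\le3k$ by Lemma~\ref{lem:basic}(ii). A union bound gives failure probability at most $4\Lambda\rho(3k+1)/\lambda$.
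\end{proof}

For $g,g'\in\cF$, let the \emph{link length} $D(g,g')$ be the least integer $n\ge1$ such that some element of $\cC$ has affinity at least $e^{-n}$ with both. It is $\infty$ if there is no such $n$. Groups joined only by long links can be treated separately.

\begin{lemma}\label{lem:split}
Let $u$ be an integer, let $\omega=e^{-u}$, and suppose $48k^2\omega\le\rho\le\lambda/2$. Partition the terms of a short sum $f$ into groups so that $D(g_i,g_{i'})\ge u$ for terms in different groups. Let $f_A$ be the sum of the terms in group $A$. If a pricing $\rho$-decides every $f_A$, then it $(\rho/2)$-decides $f$.
\end{lemma}
\begin{proof}
The hypotheses give $e^{1-u}\le3\omega\le\tau$. So an element of $\cC$ touched by one group has affinity less than $3\omega$ with each $g_i$ of the other groups. In particular, a set $S$ of relevant items splits uniquely into sets $S_A$ relevant to the groups. By \eqref{eq:aff},
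\[
\sum_AJ(S_A;f_A)-6k|S|\omega\le J(S;f)\le\sum_AJ(S_A;f_A).
\]
Let $S^*$ be the union of the winners of the groups, so $J(S^*;f)\le3k\lambda$. Let $S\ne S^*$. If $|S|\le4k$, then $J(S;f)\ge J(S^*;f)+\rho-24k^2\omega$. If $|S|>4k$, then $J(S;f)\ge4k\lambda$. In both cases the gap is at least $\rho/2$.
\end{proof}

\section{Proof of the Main Reduction}\label{sec:reduction}

We first normalize the mixtures. We then fix $L$ pricings that behave well on all connected groups, and show that one of them decides any given mixture. Let $N=k(p+1)$ and $L=N-1+s$, and set
\[
T=\Big\lceil\frac{24qk}s\Big\rceil,\quad Z=\log(2000Tk^2V^3),\quad z=\log\frac{1600Lk^3\Lambda}\lambda,\quad u_0=\Big\lceil\frac{2(kZ+Lz)}s\Big\rceil .
\]
The set of precisions is $U=\{2^tu_0:0\le t<T\}$. Every $u\in U$ satisfies $u\ge2z$, and so $\rho_u:=100k^2e^{-u}\le\lambda/2$.

\subsection{A local normalization}

Let $m(f)=\sup_{g\in\cC}\B(f,g)$. This functional is monotone and $1$-Lipschitz in $H$, and $m(t^2f)=t\,m(f)$ for $t\geq 0$. Each $g\in\cF$ has affinity at least $1/2$ with some element of $\cC$. Hence
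\begin{equation}\label{eq:m}
m\Big(\sum_ia_i^2g_i\Big)\ge\frac12\max_ia_i .
\end{equation}
For $f\in\kmix(\cF)$ we thus have $1/(2\sqrt k)\le m(f)\le1$. Define $\bar f=f/(2m(f))^2$. By \eqref{eq:m}, $\bar f$ is a short sum, and $m(\bar f)=1/2$. For two mixtures,
\begin{equation}\label{eq:bar}
\tfrac12H(f,f')\le H(\bar f,\bar f')\le3kH(f,f').
\end{equation}
The first inequality holds because $\sqrt f$ is the projection of $2\sqrt{\bar f}$ onto the unit ball of $L_2$. For the second, $H(\bar f,\bar f')\le\frac{H(f,f')}{2m(f)}+\frac{|m(f)-m(f')|}{2m(f)m(f')}\le(\sqrt k+2k)H(f,f')$.

\subsection{Choosing the pricings}

\begin{definition}[Pattern]
A \emph{pattern} $P$ consists of a precision $u\in U$, a bit $\sigma\in\{0,1\}$, and a short sum $f_P=\sum_{i\le j}b_i^2g_i$. With $\omega=e^{-u}$, we require:
\begin{itemize}
\item $b_i\in I_\omega$ and $g_i\in\cC_\omega$ for all $i$;
\item the least total link length $\len(P)$ of a spanning tree on the $j$ terms is finite;
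\item if $\sigma=1$, then $|m(f_P)-1/2|\le5k\omega$.
\end{itemize}
We put $\code(P)=(j(p+1)-\sigma)u+(2q+1)\len(P)+jZ$ and $x_P=e^{j-\code(P)}$.
\end{definition}

\begin{lemma}\label{lem:kraft}
For every $g\in\cC$, the sum of $x_P$ over the patterns that touch $g$ is at most $1/(2V)$.
\end{lemma}
\begin{proof}
Fix $u$, $\sigma$ and $j$. We claim that, given $g_1,\dots,g_j$, there are at most $(48k)^j\omega^{\sigma-j}$ choices of $b$. This is clear for $\sigma=0$. For $\sigma=1$, let $\phi(a)=m(\sum_ia_i^2g_i)$ for $a\in[0,\infty)^j$. This function is homogeneous of degree one and $1$-Lipschitz in the Euclidean norm. By \eqref{eq:m}, the set $\{\phi\le1/2\}$ has volume at most one. The cubes $b+[0,\omega)^j$ are disjoint and lie in $\{|\phi-1/2|\le6k\omega\}$. By homogeneity, this set has volume at most
\[
(1+12k\omega)^j-(1-12k\omega)^j\le24k\omega j2^{j-1}\le(48k)^j\omega .
\]
This proves the claim.

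Now root a minimum spanning tree at a term with $\B(g_i,g)\ge\tau$. There are at most $k^j$ rooted trees on $[j]$, and at most $V\omega^{-p}$ choices for the component at the root. Given a parent, there are at most
\[
K\xi_0^{-p}e^{qn}\cdot K\omega^{-p}e^{qn}\le V^2\omega^{-p}e^{2qn}
\]
choices for a child at link length $n$: first choose the linking element of $\cC$, and then the child. This edge contributes a factor $e^{-(2q+1)n}$ to $x_P$, and $\sum_{n\ge1}e^{-n}<1$. The powers of $\omega$ cancel against the first term of $\code(P)$. Summing over $u$, $\sigma$ and $j$ gives at most
\[
2T\sum_{j\ge1}\big(48ek^2V^2e^{-Z}\big)^j\le2T\sum_{j\ge1}(15TV)^{-j}\le\frac1{2V}.\qedhere
\]
\end{proof}

We use the local lemma in the following form \cite[Lemma 5.1.1]{AS16}. Suppose each of finitely many events $E_P$ is mutually independent of its non-neighbours. Suppose also that $\Pr[E_P]\le x_P\prod_{Q\sim P}(1-x_Q)$ for some numbers $x_P\in[0,1)$. Then with positive probability none of the events occurs.

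\begin{lemma}\label{lem:lll}
There are pricings $c_1,\dots,c_L$ such that, for every pattern $P$ of precision $u$, fewer than $\code(P)/(u-z)$ of them fail to $\rho_u$-decide $f_P$.
\end{lemma}
\begin{proof}
Draw $L$ independent random pricings, and let $E_P$ be the event that the conclusion fails for $P$. By Lemma~\ref{lem:isolation}, each pricing fails with probability at most $e^{z-u}/L$. So some $n$ of them fail with probability at most $e^{-(u-z)n}$. Hence $\Pr[E_P]\le e^{-\code(P)}=x_Pe^{-j}$, where $j$ is the number of terms of $P$.

Call two patterns neighbours if they touch a common element of $\cC$. By Lemma~\ref{lem:basic}(i), $E_P$ is independent of the events of all its non-neighbours. By Lemma~\ref{lem:kraft}, every $x_Q$ is at most $1/2$, and $\sum_{Q\sim P}x_Q\le j/2$. So $\prod_{Q\sim P}(1-x_Q)\ge e^{-j}$, and any finitely many of the events can be avoided. The complement of each $E_P$ is closed in the space of $L$-tuples of pricings, which is a product of compact intervals. By compactness, all the events can be avoided at once.
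\end{proof}

\subsection{Constructing the rounding}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix the pricings of Lemma~\ref{lem:lll}. Let $f\in\kmix(\cF)$ and write $\bar f=\sum_{i\le k}a_i^2g_i$.

\textbf{Choosing the precision.} Take a minimum spanning forest of the graph on $[k]$ formed by the finite link lengths $D(g_i,g_{i'})$. Let $\len_u$ be the total length of its edges that are shorter than $u$. Each edge contributes at most $2$ to $\sum_{u\in U}\len_u/u$. So some $u\in U$ has $\len_u\le2ku/T$. Put $\omega=e^{-u}$, and let the groups be the connected components of the forest edges shorter than $u$. By minimality of the forest, all links between different groups have length at least $u$. Write $\bar f=\sum_Af_A$ accordingly.

\textbf{Passing to patterns.} Round each $a_i$ to $I_\omega$ and each $g_i$ to $\cC_\omega$. By \eqref{eq:lip}, this moves each $f_A$ by at most $2\sqrt k\,\omega$ in $H$. A link of length $n<u$ gets length at most $n+1\le2n$, because $e^{-n}-\omega\ge e^{-n-1}$. Thus each group gives a pattern $P_A$, and $\sum_A\len(P_A)\le4ku/T$.

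One of these patterns may be given $\sigma=1$. Indeed, any $g\in\cC$ with $\B(\bar f,g)\ge1/4$ is touched by $\bar f$. So the supremum $m(\bar f)=1/2$ is attained at an element $g$ touched by some group $A$. As in Lemma~\ref{lem:split}, each $g_i$ outside $A$ has affinity at most $3\omega$ with $g$. Hence $1/2-3k\omega\le m(f_A)\le1/2$, and $|m(f_{P_A})-1/2|\le5k\omega$. Give the other patterns $\sigma=0$. By the choice of $T$ and $u_0$,
\[
\sum_A\code(P_A)\le(N-1)u+\frac{12qku}T+kZ\le(N-1)u+\frac{su}2+\Big(\frac{su}2-Lz\Big)=L(u-z).
\]
By Lemma~\ref{lem:lll}, fewer than $L$ pricings fail on some $P_A$. So one pricing $\rho_u$-decides all the $f_{P_A}$. It $(\rho_u/2)$-decides each $f_A$ by Lemma~\ref{lem:basic}(iii), and it $(\rho_u/4)$-decides $\bar f$ by Lemma~\ref{lem:split}. In particular it $\rho_*$-decides $\bar f$, where $\rho_*=\exp(-2^Tu_0)$ does not depend on $f$.

\textbf{The rounding.} Label $f$ by $(\ell,S)$, where $c_\ell$ is the first pricing that $\rho_*$-decides $\bar f$ and $S$ is its winner. Let $R(f)$ be a fixed representative of the mixtures with this label. We have $H(\bar f,h_S)\le\sqrt{3k\lambda}=\alpha/4$. By \eqref{eq:bar}, mixtures with the same label are within Hellinger distance $\alpha$. So $R$ is an $\alpha$-rounding.

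Let $r=(\rho_*/60k)^2$. If $f',f''$ lie in one TV ball of radius $r$, then $H(\bar f',\bar f'')\le6k\sqrt r=\rho_*/10$. If they also have the same index $\ell$, they have the same winner by Lemma~\ref{lem:basic}(iii). Hence the ball carries at most $L$ labels.

Finally, $\log(1/r)=O(2^Tu_0)$. The stated bound follows from $Z,\Lambda=O(E)$, $k\le L/p$ and $z=O(E/p+\log(LE))$.
\end{proof}

\section{List Replicable Learning of GMMs}\label{sec:gmm}

\subsection{The growth of Gaussians}

Identify $\mathcal N(\mu,TT^\top)$ with the affine map $x\mapsto Tx+\mu$, where $T$ is lower triangular with positive diagonal. This makes $\cG$ a Lie group of dimension $p$. Left multiplication pushes distributions forward by an invertible affine map, so it preserves $\B$, $H$ and $\dtv$. Left multiplication by $(T',\mu')$ has Jacobian $\prod_i(T'_{ii})^{i+1}$. So it also preserves the measure
\begin{equation}\label{eq:haar}
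d\nu=\prod_{i\le d}T_{ii}^{-(i+1)}\,dT\,d\mu .
\end{equation}
Affine invariance is also the basis of the covers in \cite{AAK21,AAL24}. Here we need the exact exponent $p$, and we need to count distant Gaussians as well.

\begin{lemma}\label{lem:growth}
$\cG$ has $(K,p,8(d+1))$-growth with $\log K=O(d^2\log(2d))$.
\end{lemma}
\begin{proof}
By invariance, assume $g=\mathcal N(0,I)$. Let $Y=[\mu\ \ T]$ and $\Phi=\det(I+YY^\top)/\det T$. Put $\Sigma=TT^\top$ and $v=\mu^\top(I+\Sigma)^{-1}\mu$. The formula for the affinity of two Gaussians and the matrix determinant lemma give
\[
\B(g,\mathcal N(\mu,\Sigma))^{-2}=2^{-d}\,\frac{\det(I+\Sigma)}{\det T}\,e^{v/2},\qquad\Phi=\frac{\det(I+\Sigma)}{\det T}\,(1+v).
\]
So affinity at least $e^{-u}$ implies $\Phi\le2^{d+1}e^{2u}$.

Let $Q\subset\cG$ be the box in which all entries of $T-I$ and $\mu$ are at most $\zeta=\xi/(4d)$ in absolute value. Then $\nu(Q)\ge(2\zeta)^p(5/4)^{-p}\ge\zeta^p$. For $g'\in Q$,
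\[
H^2(g',g)\le\mathrm{KL}(g'\|g)=\tfrac12\big(\|T\|_F^2-d-2\log\det T+\|\mu\|^2\big)\le\tfrac32p\zeta^2<\xi^2/4 .
\]
Hence the left translates of $Q$ by the members of a $\xi$-separated set are disjoint. Right multiplication by an element of $Q$ multiplies $Y$ on the right by a matrix of norm at most $2$, and multiplies $\det T$ by at least $2^{-d}$. So it increases $\Phi$ by a factor of at most $8^d$. All the translates therefore lie in $\{\Phi\le X\}$, where $X=2\cdot16^de^{2u}$. It remains to bound the measure of this set.

By Cauchy--Binet, $\det(I+YY^\top)$ is the sum of the squares of all minors of $Y$, including the empty minor $1$. On $\{\Phi\le X\}$ this gives $1/X\le\det T\le X$, and then $\det(I+YY^\top)\le X^2$. The product of the $T_{ii}$ that exceed $1$ is a minor, so it is at most $X$. The product of the other $T_{ii}$ is then at least $X^{-2}$. Hence the density in \eqref{eq:haar} is at most $X^{2d+2}$.

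For the Lebesgue volume, let $y_i\in\R^{i+1}\subseteq\R^{d+1}$ be the $i$th row of $Y$. Put $M_i=I+\sum_{i'\le i}y_{i'}y_{i'}^\top$ and $z_i=M_{i-1}^{-1/2}y_i\in\R^{i+1}$. Then $\prod_i(1+\|z_i\|^2)=\det M_d\le X^2$. The change of variables from $z$ to $y$ has Jacobian $\prod_i\sqrt{\det M_{i-1}}\le X^d$. So the volume is at most
\[
X^d\cdot X^{d+2}\prod_{i\le d}\int_{\R^{i+1}}(1+\|z\|^2)^{-(d+2)/2}\,dz\le17^dX^{2d+2}.
\]
Here we used that $\int_{\R^n}(1+\|z\|^2)^{-(n+1)/2}dz$ is half the area of the unit $n$-sphere, which is less than $17$. The separated set thus has at most $(4d/\xi)^p17^dX^{4d+4}$ elements.
\end{proof}

\subsection{Learning GMMs}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Apply Theorem~\ref{thm:reduction} with accuracy $\alpha/2$. By Lemma~\ref{lem:growth}, we have $q=O(d)$ and $E/p+\log(LE)=O(\log(L/\alpha))$. We may assume $r\le\alpha/2$, and Lemma~\ref{lem:learn} gives the sample bound. If $L=\lfloor(1+\eta)N\rfloor$, then $s\ge\eta N\ge\eta kd^2/2$. The exponent is then $O(1/\eta)\cdot2^{O(1/(\eta d))}$.
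\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Take a $(2N,r)$-locally small $(\alpha/2)$-rounding $R$ with $r\le\alpha/4$ and $1/r=\mathrm{poly}(k,d,1/\alpha)$. On each of $T$ blocks, compute an estimate with error $r$ and failure probability $\beta/(3T)$. List the at most $2N$ values of $R$ on the $r$-ball around that estimate. With probability at least $1-\beta/3$, every list contains $R(f)$ and every listed mixture is within $\alpha$ of $f$.

We use the Choosing Mechanism \cite[Lemma 3.8]{BNSV15}. It is $(\eps,\delta/2)$-DP with respect to changing one list, and it outputs a listed element or $\bot$. With probability at least $1-\beta/3$, the number of lists containing its output is within $O(\eps^{-1}\log(NT/\beta\eps\delta))$ of the maximum. For a suitable $T=O(\eps^{-1}\log(N/\beta\eps\delta))$, the output is then a listed element.

On each input there are at most $2NT+1$ possible outputs. As in \cite{CSV25,HM25}, round their probabilities to multiples of $2^{-b}$. With $b=O(\log(NT/\beta\delta))$, the output law changes by at most $\beta\delta/8$ in TV. The resulting mechanism uses $b$ random bits, is $(\eps,\delta)$-DP, and fails with probability at most $\beta$.
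\end{proof}

\section{A Lower Bound at Every Accuracy}\label{sec:lower}

Following \cite{CMY23,DPVV23}, we turn a stable learner into an open cover of low multiplicity. The new part is the next bound on such covers.

\begin{theorem}\label{thm:cover}
Let $\alpha\in(0,1)$. Suppose $\kmix(\cG)$ is covered by relatively open sets, each within TV distance $\alpha$ of some probability distribution, called its center. If every mixture lies in at most $L$ of the sets, then $L\ge N-\lfloor\alpha k\rfloor$.
\end{theorem}

Let $\mathrm{ov}(f,h)=1-\dtv(f,h)$ be the mass of $\min(f,h)$. Then $\mathrm{ov}(\sum_iw_ig_i,h)\le\sum_{i:w_i>0}\mathrm{ov}(g_i,h)$. We first build cubes of Gaussians in which one coordinate suffices to escape any given distribution.

\begin{lemma}\label{lem:escape}
For every $\gamma\in(0,1)$ there are disjoint Borel sets $\Omega_1,\dots,\Omega_k\subset\R^d$ and continuous maps $x\mapsto g_{i,x}$ from $[0,1]^p$ to $\cG$, for $i\in[k]$, such that:
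\begin{enumerate}[label=(\roman*)]
\item $g_{i,x}(\Omega_i)\ge1-\gamma$ for all $i$ and $x$;
\item for every distribution $h$, every $i\in[k]$ and every $c\in[p]$, there is $v\in[0,1]$ such that $\mathrm{ov}(g_{i,x},h)\le\gamma$ whenever $x_c=v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Read $x$ as a vector $\mu\in[0,1]^d$ and a symmetric matrix $A$ with entries in $[0,1]$. Let $g_{i,x}=\mathcal N(3ie_1+\mu,\sigma^2e^{tA})$ and $\Omega_i=\{y:3i-1\le y_1<3i+2\}$. Put $M=\lceil2/\gamma\rceil$. We choose $t$ and $\sigma$ so that
\begin{equation}\label{eq:apart}
\|x-x'\|_\infty\ge1/M\quad\Longrightarrow\quad\mathrm{ov}(g_{i,x},g_{i,x'})\le M^{-2}.
\end{equation}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $e^{-tA}e^{tA'}$. The overlap is at most the affinity, which is at most $\prod_a\cosh(\frac12\log\lambda_a)^{-1/2}$. The exponential metric increasing inequality \cite[Theorem 6.1.4]{Bha07} states that $\sum_a\log^2\lambda_a\ge t^2\|A-A'\|_F^2$. So for large $t$ and any $\sigma$, \eqref{eq:apart} holds when the difference is in an entry of $A$. Now take $\sigma$ so small that \eqref{eq:apart} holds when the difference is in an entry of $\mu$, and so that (i) holds.

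Suppose (ii) fails for each $v\in\{1/M,\dots,M/M\}$. We get $M$ Gaussians whose overlaps with $h$ sum to more than $2$, and whose pairwise overlaps are at most $M^{-2}$. Nonnegative numbers satisfy $\sum_az_a\le\max_az_a+\sum_{a<a'}\min(z_a,z_{a'})$. Apply this to the minima of these Gaussians with $h$ and integrate. The sum of the overlaps is at most $3/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Choose $\gamma>0$ with $2k^2\gamma<\lfloor\alpha k\rfloor+1-\alpha k$, and apply Lemma~\ref{lem:escape}. For $x=(w,x^1,\dots,x^k)$ in $X=\Delta_k\times[0,1]^{kp}$, let $f_x=\sum_iw_ig_{i,x^i}$. Finitely many of the open sets cover these mixtures. Let their centers be $h_1,\dots,h_n$. A subordinate partition of unity is a continuous map $\pi:X\to Y$, where $Y$ is the set of vectors in $\Delta_n$ with at most $L$ nonzero entries. Put $h_y=\sum_ay_ah_a$. By convexity of TV distance,
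\begin{equation}\label{eq:ov}
\mathrm{ov}(f_x,h_{\pi(x)})\ge1-\alpha\qquad\text{for all }x\in X.
\end{equation}

\textbf{Generic walls.} For shifts $\theta_{i,c},\theta_i\in[0,\gamma]$, where $i\in[k]$ and $c\in[p]$, define
\[
W_{i,c}=\{y\in\R^n:y_a\in\theta_{i,c}+(\gamma/n)\Z\text{ for some }a\},\qquad m_i(y)=h_y(\Omega_i)+\theta_i .
\]
Almost every choice of shifts has the following property, and we fix one that does.
\begin{quote}
$(*)$ If $y\in Y$ lies on all $kp$ walls $W_{i,c}$, and the values $m_i(y)$ agree for all $i$ in a nonempty set $I$, then $kp+|I|\le L$.
\end{quote}
Indeed, these equations place the vector of the $kp+|I|-1$ numbers $\theta_{i,c}$ and $\theta_i-\theta_{\min I}$, $i\in I\setminus\{\min I\}$, in one of countably many affine images of $Y$. Each image has dimension at most $L-1$, so it is a null set when $kp+|I|>L$.

The complement of $W_{i,c}$ is a union of disjoint open cubes. If $y,y'\in Y$ lie in one cube, then $\dtv(h_y,h_{y'})\le\gamma$. By Lemma~\ref{lem:escape}(ii), there is therefore a locally constant function $v_{i,c}$ on $Y\setminus W_{i,c}$ such that $\mathrm{ov}(g_{i,x^i},h_y)\le2\gamma$ whenever $x^i_c=v_{i,c}(y)$.

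\textbf{A fixed point.} Let $\delta_i(y)=\sum_c\operatorname{dist}(y,W_{i,c})$ and let $t>0$. For $y\in Y$, let $\Gamma(y)$ be the set of $x\in X$ such that
\begin{itemize}
\item $x^i_c=v_{i,c}(y)$ whenever $y\notin W_{i,c}$, and
\item $w$ is supported on the indices $i$ that minimize $m_i(y)-t\delta_i(y)$.
\end{itemize}
The set-valued map $\Gamma\circ\pi$ on the compact convex set $X$ has nonempty convex values and a closed graph. By Kakutani's theorem, there is $x\in\Gamma(y)$ with $y=\pi(x)$.

Let $I$ be the set of minimizing indices with $\delta_i(y)=0$. A minimizing index outside $I$ has $\mathrm{ov}(g_{i,x^i},h_y)\le2\gamma$. An index $i\in I$ satisfies
\begin{equation}\label{eq:min}
m_i(y)\le m_{i'}(y)-t\delta_{i'}(y)\qquad\text{for all }i'\in[k].
\end{equation}
So $m_i(y)=\min_{i'}m_{i'}(y)\le1/k+\gamma$, and Lemma~\ref{lem:escape}(i) gives $\mathrm{ov}(g_{i,x^i},h_y)\le1/k+2\gamma$. With \eqref{eq:ov} we get $1-\alpha\le|I|/k+2k\gamma$. By the choice of $\gamma$, this means $|I|\ge k-\lfloor\alpha k\rfloor\ge1$. Since $I$ is nonempty, \eqref{eq:min} also gives $\delta_{i'}(y)\le2/t$ for every $i'$.

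Let $t\to\infty$ along a sequence on which $I$ is constant and $y$ converges. The limit lies on every wall, and its values $m_i$ agree on $I$. By $(*)$, $L\ge kp+k-\lfloor\alpha k\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i) and (iii)]
Let $L_0=N-\lfloor\alpha k\rfloor$, and suppose a learner using $n$ samples is $(\rho,\alpha)$-globally stable with $\rho>1/L_0$. The probability $P_h(f)$ that it outputs $h$ on target $f$ is $n$-Lipschitz in $f$ with respect to TV distance. Choose $\alpha'\in(\alpha,1)$ with $\lfloor\alpha'k\rfloor=\lfloor\alpha k\rfloor$. The open sets $\{f:P_h(f)>1/L_0,\ \dtv(f,h)<\alpha'\}$ cover $\kmix(\cG)$, and each mixture lies in fewer than $L_0$ of them. This contradicts Theorem~\ref{thm:cover} and proves (iii).

Consequently, an $(L,\alpha,\beta)$-list replicable learner has $L\ge(1-\beta)L_0$. Letting $\beta\to0$ gives the lower bound in (i). The upper bound is Theorem~\ref{thm:samples} with $L=N$.
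\end{proof}

\section{Matching the Lower Bound}\label{sec:stair}

Theorem~\ref{thm:exact}(ii) follows from the next theorem, applied with $j=\lfloor\alpha k\rfloor$ and a slightly smaller accuracy, together with Lemma~\ref{lem:learn}.

\begin{theorem}\label{thm:stair}
Let $d\ge2$, let $j\ge0$ be an integer, and let $j/k<\alpha<1$. Then $\kmix(\cG)$ has an $(N-j,r)$-locally small $\alpha$-rounding for some $r>0$.
\end{theorem}

Give the group $\cG$ a left-invariant Riemannian metric, and let $\varrho$ be the minimum of its distance and $1$. By invariance, Gaussians that are close in $\varrho$ are uniformly close in TV. A map is \emph{$r$-stable} at a point if it is constant on the closed $r$-ball around that point.

We use the following triangulation theorem \cite[Theorem 1.14]{Att94}; see also \cite{Bow20}. Suppose a complete Riemannian manifold has positive injectivity radius, and its curvature tensor and each covariant derivative of it are bounded. Then the manifold is bi-Lipschitz homeomorphic to a simplicial complex of bounded degree, built from regular unit simplices. This applies to $\cG$ by homogeneity. We call such a triangulation \emph{uniform}. Barycentric subdivision gives uniform triangulations of arbitrarily small mesh.

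\subsection{Making a component disappear}

Let $\cK$ be a uniform triangulation of $\cG$. Add a new vertex $*$, and fix a linear order on all the vertices. Let $\cW$ be the set of probability vectors on these vertices with at most $p+1$ nonzero entries, with the $\ell_1$ metric. This is a $p$-dimensional complex that contains $\cK$. The straight homotopy from $\cK$ to $*$ needs dimension $p+1$. The next lemma avoids this, by the method of flows to infinity of Block and Weinberger \cite{BW92}.

\begin{lemma}\label{lem:cone}
There is a Lipschitz map $\Psi:\cG\times[0,1]\to\cW$ such that $\Psi(g,0)=*$ and $\Psi(g,1)$ is the vector of barycentric coordinates of $g$ in $\cK$.
\end{lemma}
\begin{proof}
Call the $p$-simplices of $\cK$ \emph{cells}, and orient them coherently. Below, ``bounded'' means bounded in terms of $\cK$ alone.

\textbf{Paths to infinity.} Right multiplication by $(tI,0)$ sends $(T,\mu)$ to $(tT,\mu)$. It moves all points by the same distance, and it multiplies the measure \eqref{eq:haar} by $t^{-d}$. The cells have comparable measures. So for a small fixed $t$, the image of any $n$ cells meets at least $2n$ cells. Hall's theorem for locally finite graphs now gives two injections $\phi_0,\phi_1$ from cells to cells, with disjoint images, that move each cell a bounded distance.

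For each cell $\sigma$, consider the sequence $\sigma,\phi_1\sigma,\phi_0\phi_1\sigma,\phi_0^2\phi_1\sigma,\dots$. The map $(n,\sigma)\mapsto\phi_0^n\phi_1\sigma$ is injective, so each cell occurs at most twice in all these sequences together. Join consecutive terms by a bounded chain of cells that are adjacent across $(p-1)$-faces. This is possible because $\cK$ is a manifold of bounded degree. We obtain an infinite path from each $\sigma$, and each cell is visited a bounded number of times in total.

For an oriented $(p-1)$-face $\tau$, let $n_\sigma(\tau)$ be the signed number of times the path from $\sigma$ crosses $\tau$. Choose the sign so that $n_\sigma(\partial\sigma')$ counts the exits from $\sigma'$ minus the entries. Then $n_\sigma(\partial\sigma')$ is $1$ if $\sigma'=\sigma$, and $0$ otherwise.

\textbf{Mapping the cone.} Write $*\tau$ for the cone over $\tau$ with apex $*$. Define $p$-cycles in $\cW$ by
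\[
S_\sigma=\partial(*\sigma)=\sigma-*\partial\sigma,\qquad z_\tau=\sum_\sigma n_\sigma(\tau)S_\sigma .
\]
Each $z_\tau$ has boundedly many vertices and bounded coefficients. We define a map from the cone $*\cK$ to $\cW$. On $\cK$, and on the $(p-1)$-skeleton of the cone, it is the inclusion.

The $p$-skeleton of a simplex is $(p-1)$-connected. By the Hurewicz theorem, its $p$th homotopy group is its group of $p$-cycles. So for each $(p-1)$-face $\tau$, we can extend the map over $*\tau$ so that it represents the chain $*\tau+z_\tau$, using only the vertices of $*\tau$ and $z_\tau$. For a cell $\sigma'$, the boundary of $*\sigma'$ is then mapped to a sphere representing
\[
\sigma'-*\partial\sigma'-\sum_\sigma n_\sigma(\partial\sigma')S_\sigma=S_{\sigma'}-S_{\sigma'}=0 .
\]
By the Hurewicz theorem again, the map extends over $*\sigma'$. The extension stays in the $p$-skeleton on the boundedly many vertices used by the faces of $*\sigma'$.

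Up to an order-preserving renaming of vertices, only finitely many extension problems occur at each of the two stages. Solve each of them once, by a piecewise linear map. The resulting map has a common Lipschitz constant on all simplices. Let $\Psi(g,t)$ be its value at $tg+(1-t)*$.
\end{proof}

\subsection{Rounding one weighted component}

Give $\cG\times[0,\infty)$ the maximum of the two metrics. The following maps round a weighted Gaussian and raise weights below $1$ to about $1$. The value $*$ means that the component is discarded.

\begin{lemma}\label{lem:labels}
For all $L\geq 1$, $\gamma\in(0,1)$ and $w_{\max}>0$, there are $r_1\in(0,1)$ and maps $\chi_1,\dots,\chi_L$ on $\cG\times[0,\infty)$ with the following properties. Each value $\chi_\ell(g,w)$ is either $*$ or a pair $(\hat g,\hat w)$ with $\hat g\in\cG$ and $w\le\hat w\le\max(w,1)+\gamma$.
\begin{enumerate}[label=(\roman*)]
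\item If $w\le\gamma/4$, the value is $*$. If $w\ge\gamma$, it is a pair with $\dtv(\hat g,g)\le\gamma$.
\item If $w\le1$, all but at most $p$ of the maps are $r_1$-stable at $(g,w)$.
\item If $c\le k$ and $w_1,\dots,w_c\in[0,w_{\max}]$, all but at most $p+c$ of the maps are $r_1$-stable at every point $(g,\sum_{i\in S}w_i)$, $S\subseteq[c]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\cK$ with simplices of TV diameter at most $\gamma$. Reparametrize the map of Lemma~\ref{lem:cone} so that $\Psi(g,w)=*$ for $w\le\gamma/2$, and $\Psi(g,w)$ is the coordinate vector of $g$ for $w\ge\gamma$.

For $y\in\cW$, let $v_\ell(y)$ be the first vertex whose coordinate exceeds $\ell/(2L(p+1))$. Put $r_0=1/(5L(p+1))$. The zero coordinates and a largest coordinate of $y$ are more than $r_0$ from all these thresholds. Each of the at most $p$ other coordinates is within $r_0$ of at most one threshold. So all but at most $p$ of the $v_\ell$ are $r_0$-stable at $y$.

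Choose $\xi\le\gamma/8$ so small that $\Psi$ moves by at most $r_0$ when its argument moves by at most $2\xi$. Let $Q_\ell(g)$ be the vertex given by the same threshold rule in a uniform subdivision of $\cK$ of mesh at most $\xi$. Let $q_\ell(w)$ be $w$ rounded up to the grid $\xi(\Z+\theta_\ell)$, where $1,\theta_1,\dots,\theta_L$ are linearly independent over $\mathbb Q$. Define
\[
\hat g=v_\ell\big(\Psi(Q_\ell(g),q_\ell(w))\big),\qquad\hat w=\max(q_\ell(w),1+\gamma).
\]
Let $\chi_\ell(g,w)$ be $*$ if $\hat g=*$, and $(\hat g,\hat w)$ otherwise. The bounds on $\hat w$ and the first part of (i) are immediate. If $w\ge\gamma$, then $\hat g$ and $g$ lie in one simplex of $\cK$, which gives the second part.

For (ii), take $r_1\le\xi$. On the $r_1$-ball around $(g,w)$, we have $\hat w=1+\gamma$, and the argument of $\Psi$ stays within $2\xi$ of $(g,w)$. So $\chi_\ell$ is $r_1$-stable at $(g,w)$ whenever $v_\ell$ is $r_0$-stable at $\Psi(g,w)$.

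For (iii), note that $\chi_\ell$ is stable whenever $Q_\ell$ and $q_\ell$ both are. Barycentric coordinates are Lipschitz. So for small $r_1$, independent of $g$, at most $p$ of the $Q_\ell$ are not $r_1$-stable at $g$. Next, at most $c$ of the grids contain a subset sum of $w_1,\dots,w_c$. Otherwise an integer dependence among $c+1$ indicator vectors in $\Z^c$ would give a rational dependence among $1,\theta_1,\dots,\theta_L$. By compactness of $[0,w_{\max}]^c$, for small $r_1$ at most $c$ of the grids come within $r_1$ of a subset sum.
\end{proof}

\subsection{Rounding a mixture}

In this subsection $\mu$ and $\nu$ denote mixing measures, that is, probability measures on $\cG$ with at most $k$ atoms. We write $f_\mu$ for the corresponding mixture and $W_1$ for the Wasserstein distance with respect to $\varrho$. Small $W_1$ distance implies small TV distance, uniformly. Lemma~\ref{lem:ident} in the appendix gives the converse. So it suffices to build a rounding that is locally small for $W_1$.

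\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Let $L=N-j$. Fix $b$ with $k/(k-j)<b<1/(1-\alpha)$, and let $w_{\max}=k/(b-1)$. Choose a small $\gamma>0$ and take $r_1,\chi_1,\dots,\chi_L$ from Lemma~\ref{lem:labels}. Then choose positive numbers
\[
\rho\gg\zeta\gg\epsilon_1\gg\dots\gg\epsilon_k,
\]
each sufficiently small in terms of everything chosen before it. Put $r_2=\epsilon_k/3$.

\textbf{The water level.} Let $\tp_0(\mu)=0$, and for $1\le i<k$ let
\[
\tp_i(\mu)=\sup_{|Z|=i}\int\big(1-\varrho(g,Z)/\rho\big)_+\,d\mu(g).\qquad\text{Define}\quad t(\mu)=\min_{0\le i<k}\frac{b-\tp_i(\mu)}{k-i}.
\]
The function $t$ is $(1/\rho)$-Lipschitz for $W_1$, and $1/w_{\max}\le t\le b/k$. Since $\tp_i(\mu)$ is at least the sum of the $i$ largest weights of $\mu$, and $b>1$, the weights $w_i$ of $\mu$ satisfy
\begin{equation}\label{eq:water}
\sum_i\max(w_i,t(\mu))\le b .
\end{equation}

\textbf{The maps $R_\ell$.} Let $e_m(\mu)=\min_{1\le|Z|\le m}\int\varrho(g,Z)\,d\mu(g)$. This function is $1$-Lipschitz for $W_1$, and $e_k=0$. Let $\mu^{(m)}$ be obtained by moving each atom of $\mu$ to a nearest point of an optimal $Z$. Then $W_1(\mu,\mu^{(m)})\le e_m(\mu)$.

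For $\ell\in[L]$, take the least $m$ with $e_m(\mu)\le\ell\epsilon_m$, and write $\nu=\mu^{(m)}=\sum_iw_i\delta_{g_i}$. Apply $\chi_\ell$ to each pair $(g_i,w_i/t(\nu))$ and discard the values $*$. Let $R_\ell(\mu)$ be the mixture proportional to $\sum_i\hat w_i\hat g_i$.

\textbf{Accuracy.} By \eqref{eq:water}, $t(\nu)\sum_i\hat w_i\le b(1+\gamma)$. Hence
\[
R_\ell(\mu)\ge\frac1{b(1+\gamma)}\sum_{i:\,w_i\ge\gamma t(\nu)}w_i\hat g_i .
\]
The omitted weights total at most $b\gamma$. So $\mathrm{ov}(R_\ell(\mu),f_\nu)\ge(1-\gamma)(1-b\gamma)/(b(1+\gamma))$, which is at least $1-\alpha+\gamma$ for small $\gamma$. Also $\dtv(f_\nu,f_\mu)\le\gamma$, because $W_1(\mu,\nu)\le L\epsilon_1$. Thus $\dtv(R_\ell(\mu),f_\mu)\le\alpha$.

\textbf{Clusters.} Fix $\mu$ and let $t=t(\mu)$. We will show that some $R_\ell$ is $r_2$-stable at $\mu$. Call an atom of $\mu$ \emph{significant} if its weight exceeds $\zeta$. Join significant atoms at distance at most $2\rho$, and call the connected components \emph{clusters}. Let there be $n$ clusters. For each cluster $A$, let $c_A$ be its number of atoms, and fix one of them, $g_A$.

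Call a cluster \emph{heavy} if its total weight exceeds $t$. We claim that at most $k-j-1$ clusters are heavy. Suppose $k-j$ of them are, so that $t\le1/(k-j)$. A point is within $\rho$ of at most one cluster. Hence $\tp_i(\mu)\le1-(k-j-i)t$ for every $i$. For the index $i$ that attains $t$, we get $b=\tp_i(\mu)+(k-i)t\le1+jt\le k/(k-j)$. This contradicts the choice of $b$.

Call $\ell$ \emph{critical} if $|e_m(\mu)-\ell\epsilon_m|\le r_2$ for some $m<k$. Each $m$ makes at most one index critical. If $m<n$, then $e_m(\mu)\ge\zeta\rho>(L+1)\epsilon_1$, and $m$ makes no index critical. So there are at most $k-n$ critical indices.

\textbf{Stability.} Let $\ell$ be non-critical and let $W_1(\mu,\mu')\le r_2$. Then $R_\ell$ uses the same $m$ for $\mu$ and $\mu'$. The measures $\nu=\mu^{(m)}$ and $\nu'=\mu'^{(m)}$ satisfy $W_1(\nu,\nu')\le(2L+1)\epsilon_m$.

We claim that their atoms can be paired so that locations and weights differ by at most $\zeta$. This is clear for $m=1$. For $m\ge2$, minimality of $m$ gives $e_{m-1}(\nu)\ge\epsilon_{m-1}-L\epsilon_m\ge\epsilon_{m-1}/2$. So $\nu$ has exactly $m$ atoms, and all their weights and mutual distances are at least $\epsilon_{m-1}/2$. Since $\epsilon_m\ll\epsilon_{m-1}$, the measure $\nu'$ has an atom within $\epsilon_{m-1}/8$ of each of them, and hence no other atoms. Transporting mass between different pairs costs at least $\epsilon_{m-1}/4$ per unit. So paired weights differ by $O(L\epsilon_m/\epsilon_{m-1})\le\zeta$, as claimed.

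In passing from $\mu$ to $\nu$, a significant atom moves by at most $L\epsilon_1/\zeta\le\rho$. So an atom of $\nu$ receives significant atoms from at most one cluster. If it receives none, its weight is at most $k\zeta$. Otherwise it receives a nonempty subset $S$ of a cluster $A$. It then lies within $2k\rho$ of $g_A$, and its weight is within $k\zeta$ of $\mu(S)$. Moreover, $t(\nu)$ and $t(\nu')$ are within $(L+1)\epsilon_1/\rho$ of $t$.

By the order in which the parameters were chosen, the two arguments given to $\chi_\ell$ by paired atoms therefore satisfy one of the following:
\begin{itemize}
\item both have weight at most $\gamma/4$, and both are discarded;
\item both lie within $r_1$ of the same point $(g_A,\mu(S)/t)$, with $\emptyset\ne S\subseteq A$.
\end{itemize}
Hence $R_\ell(\mu')=R_\ell(\mu)$, provided $\chi_\ell$ is $r_1$-stable at all the points $(g_A,\mu(S)/t)$.

\textbf{Counting.} We count the indices $\ell$ that are critical or fail this proviso. Write $k-n=k_0+\sum_A(c_A-1)$, where $k_0=k-\sum_Ac_A$, and charge $c_A-1$ critical indices to cluster $A$. By Lemma~\ref{lem:labels}(ii) and (iii), a cluster with one atom excludes at most $p$ indices if it is not heavy, and at most $p+1$ if it is heavy. A cluster with $c_A\ge2$ excludes at most
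\[
(p+c_A)+(c_A-1)\le pc_A
\]
indices. This inequality uses $p\ge3$, and it is the only place where we need $d\ge2$. In total, at most
\[
k_0+p\sum_Ac_A+(k-j-1)\le kp+k-j-1=L-1
\]
indices are excluded. So some $R_\ell$ is $r_2$-stable at $\mu$.

Let $R(f_\mu)=R_\ell(\mu)$ for the first such $\ell$. In a $W_1$-ball of radius $r_2/2$, two measures that use the same index have the same value. Hence $R$ takes at most $L$ values on that ball.
\end{proof}

\section{More on Related Work}

\subsection{Private density estimation}

Locally small covers were introduced for private hypothesis selection in \cite{BKSW21} and applied to unbounded Gaussians in \cite{AAK21}. After \cite{AAL24}, the private sample complexity of GMMs was much improved by Ashtiani, Majid and Narayanan \cite{AMN24}. Afzali et al.\ \cite{AAB26} recently proved that every learnable class of distributions is privately learnable. They note that non-private estimators need not be globally stable, and they make independent runs agree through a randomized coupling. Corollary~\ref{cor:dp} does not improve these sample bounds. Our results instead determine how much agreement is possible for GMMs when the runs share no randomness.

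\subsection{List replicability}

List replicability was introduced in \cite{CMY23,DPVV23}, as a counterpart of replicability with shared randomness \cite{ILPS22}. Its trade-off with sample size for coin biases is studied in \cite{CBPV26}. For classification, Blondal et al.\ \cite{BHH25,BHH26} relate it to covering dimension and compute it for several classes. Hopkins and Moran \cite{HM25} show that global stability controls the number of random bits needed for replicability and privacy. We are not aware of an earlier exact value for Gaussian mixtures.

\subsection{Growth and dimension}

Papasoglu \cite{Pap23} bounded the asymptotic dimension of a graph by its polynomial growth rate. Bernshteyn and Yu \cite{BY23}, and Yu and Zhu \cite{YZ24}, obtain such bounds from random partitions and the local lemma, and Section~\ref{sec:reduction} builds on their strategy. These results assume that the space being partitioned has bounded growth, which fails for mixtures. Theorem~\ref{thm:reduction} assumes a growth bound only for the components.

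\appendix
\section{Appendix}

The following uniform form of identifiability is used only in Section~\ref{sec:stair}. Statements of this kind are familiar from parameter estimation; we include a short proof.

\begin{lemma}\label{lem:ident}
For all $k,d$ and $\epsilon>0$ there is $r>0$ such that $\dtv(f_\mu,f_{\mu'})\le r$ implies $W_1(\mu,\mu')\le\epsilon$, for all mixing measures $\mu,\mu'$ with at most $k$ atoms.
\end{lemma}
\begin{proof}
Otherwise there are sequences with $\dtv(f_{\mu_n},f_{\mu_n'})\to0$ and $W_1(\mu_n,\mu_n')>\epsilon$. Write $\mu_n-\mu_n'=\sum_{i\le2k}c_{i,n}\delta_{g_{i,n}}$ with $|c_{i,n}|\le1$. Pass to a subsequence on which each $c_{i,n}$ converges, and each group element $g_{i,n}^{-1}g_{i',n}$ either converges or leaves every compact set. Convergence defines an equivalence relation on the indices.

The sets $\{\Phi\le X\}$ in the proof of Lemma~\ref{lem:growth} are compact, since on them all entries of $Y$ are at most $X$ in absolute value and all $T_{ii}\ge X^{-2}$. So the affinity of components from different classes tends to zero. Hence $\|\sum_{i\in A}c_{i,n}g_{i,n}\|_1\to0$ for each class $A$ separately.

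Translate the class $A$ on the left by $g_{i,n}^{-1}$ for one $i\in A$, and pass to the limit. We obtain a vanishing linear combination of Gaussians. Distinct Gaussians are linearly independent \cite{YS68}, so the limiting coefficients at each limit point sum to zero. Since $\varrho$ is bounded and left-invariant, it follows that $W_1(\mu_n,\mu_n')\to0$, a contradiction.
\end{proof}

\end{document}
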